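# A theory of passive linear systems with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hughes's passive behavior theorem characterizes the passive systems $P(\frac{d}{dt})\mathbf i=Q(\frac{d}{dt})\mathbf v$, for square polynomial matrices $P$ and $Q$, without assuming controllability. We extend it to square systems of delay-differential equations with smooth trajectories, including neutral and singular systems. For commensurate delays, the three conditions defining a positive-real pair remain necessary and sufficient. For arbitrary delays, an exact criterion is obtained by adding two growth conditions, neither of which can be omitted. Every passive system in this class has a non-negative quadratic storage functional with finite memory, whose dissipation rate is given by a spectral factor. The passivity criteria also hold for locally square integrable trajectories when $\det(P+Q)$ is retarded or zero, which covers the polynomial case.

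*Keywords:* Passive system; Positive-real lemma; Delay system; Controllability; Behavior.

## 1 Introduction

A passive system is one from which only a bounded amount of energy can be drawn once its past is fixed. For controllable finite-dimensional linear systems, the positive-real lemma expresses this property through the transfer function. Hughes (2017) removed the controllability assumption. He proved that $P(\frac{d}{dt})\mathbf i=Q(\frac{d}{dt})\mathbf v$ is passive precisely when the square polynomial matrices $P$ and $Q$ form a *positive-real pair*. Such a system has a non-negative quadratic storage function associated with a spectral factor.

That theory still assumes a finite-dimensional system, so it excludes delays and transmission lines. A delay system can have infinitely many uncontrollable modes, these can approach the imaginary axis, and the spectral density can lose rank at infinitely many frequencies. Hughes's proof, which splits off an exponentially stable part of the state space and solves a Lyapunov equation, does not carry over.

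We treat square systems whose entries lie in the ring $\mathcal D$ of delay operators defined below. We assume nothing about controllability, stability, well-posedness or strictness. There are three contributions.

1. For smooth trajectories, we give necessary and sufficient conditions for passivity (Theorem 5). For commensurate delays they are exactly Hughes's conditions. Otherwise two more are needed, and passivity can depend on the arithmetic of the delays.
2. We show that each of these passive systems has a non-negative quadratic storage functional satisfying an exact energy balance (Theorem 8).
3. When $\det(P+Q)$ is retarded or zero, we extend the criterion to locally square integrable trajectories (Theorem 9). This contains the polynomial case. The extension can fail for neutral systems.

Section 2 reviews earlier work, Section 3 defines passivity, and Section 4 states the theorems. Sections 5 and 6 contain the proofs. These use numbered notes (A1, A2, …) from three appendices, which are best read first.

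We write $\mathbb C_\pm$ for the open right and left half-planes, $M^*$ for the conjugate transpose, $M^\star(\lambda):=M(-\bar\lambda)^*$, and $\langle\lambda\rangle:=1+|\lambda|$. Positive constants $c,C,N$ may change from line to line. A function is *tempered* on $\mathbb C_+$ or $\mathbb C_-$ if it is analytic there and bounded by $C\theta^N$, where
$$\theta(\lambda):=\langle\lambda\rangle\,(1+|\Re\lambda|^{-1})\,e^{|\Re\lambda|}.$$

For signals, $\partial:=\frac d{dt}$, $w_t:=w(\cdot+t)$, and $\hat w(\lambda):=\int w(t)e^{-\lambda t}dt$. The maximum on $I$ of $w$ and its first $l$ derivatives is $\|w\|_{l,I}$. A distribution is *left-bounded* (*right-bounded*) if its support is bounded below (above). The indicators of $t\ge0$ and $t<0$ are $1_+$ and $1_-$. We put $L^2_\pm:=1_\pm L^2$, with transforms $H^2_\pm$, and $\langle f,g\rangle:=\int f^*g$. The imaginary axis carries the measure $d\omega/2\pi$.

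Let $\mathbb K$ be the field of germs of functions meromorphic at infinity. We denote by $\mathcal D$ the ring of **entire** functions that, for large $|\lambda|$, take the form
$$a(\lambda)=\sum_{k=0}^m r_k(\lambda)e^{-h_k\lambda},\qquad r_k\in\mathbb K\setminus\{0\},\quad h_0<\dots<h_m\text{ real},\tag{1.1}$$
together with $0$. The subring with all $h_k\in\tau\mathbb Z$, for a given $\tau>0$, is $\mathcal D_\tau$ (*commensurate* delays). Both rings are closed under $\star$. We call $a\ne0$ *retarded* if $r_k/r_0\to0$ at infinity for every $k\ge1$.

By the Paley–Wiener–Schwartz theorem, $a$ is the transform of a distribution supported in $[h_0,h_m]$. Convolution with this distribution is written $a(\partial)$. Thus $\mathcal D$ contains derivatives, point delays, and distributed delays such as $(1-e^{-\lambda})/\lambda$. It also contains $\cosh\gamma$ and $(\sinh\gamma)/\gamma$ with $\gamma^2=\tau^2(\lambda+a_1)(\lambda+a_2)$, which describe a lossy transmission line.

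## 2 The positive-real lemma for systems with delays

The closest earlier results are Theorems 9 and 13 of Hughes (2017). Their later development, including the available storage and non-expansive systems, is also finite-dimensional (Hughes, 2018; Hughes and Branford, 2021).

In infinite dimensions, the Kalman–Yakubovich–Popov inequality is known to be solvable under minimality or strictness hypotheses (Arov, Kaashoek and Pik, 2006; Ball, ter Horst and Kurula, 2021). Under minimality alone the solutions may be unbounded, so they need not assign a finite energy to every state. Reis (2025) characterizes quadratic storage functions by an operator inequality.

For delay equations, the frequency theorem of Anikushin (2020) dispenses with controllability, but requires a strict frequency inequality and a resolvent bounded on the imaginary axis. El Haskouki and Gernandt (2026) give sufficient matrix inequalities for passivity, and show that positive-realness is necessary. Ogura, Yamamoto and Willems (2010) study dissipativity of convolution behaviors through the factorization of entire functions.

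We know of no earlier necessary and sufficient condition on the coefficients that covers systems such as the following.

**Example 1.** Let $F(\lambda)=\lambda+1+\lambda e^{-\lambda}$. It has no zeros in $\overline{\mathbb C}_+$, where $|\lambda+1|>|\lambda e^{-\lambda}|$. By Rouché's theorem it has zeros $j\pi(2k+1)+o(1)$ as $k\to\infty$. The systems
$$F(\partial)\mathbf i=F(\partial)\mathbf v\qquad\text{and}\qquad F(\partial)\mathbf i=F(\partial)\partial\mathbf v$$
have positive-real transfer functions and the same uncontrollable modes, which approach the imaginary axis. By Theorem 5, the first is passive and the second is not.

## 3 Passivity

As is usual in the behavioral theory of delay systems (Glüsing-Lüerßen, 1997), we consider smooth trajectories:
$$\mathcal B=\{(\mathbf i,\mathbf v)\in C^\infty(\mathbb R,\mathbb C^n)^2\mid P(\partial)\mathbf i=Q(\partial)\mathbf v\},\qquad P,Q\in\mathcal D^{n\times n}.\tag{3.1}$$
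This is a Fréchet space in the $C^\infty$ topology. The set of locally square integrable solutions of the same equation is $\mathcal B_2$.

**Definition 2.** The *available storage* $S_a(w)$ of $w\in\mathcal B$ is the supremum of $-\int_0^T\Re(\tilde{\mathbf i}^*\tilde{\mathbf v})\,dt$ over all $T\ge0$ and all $(\tilde{\mathbf i},\tilde{\mathbf v})\in\mathcal B$ that agree with $w$ for $t<0$. We call $\mathcal B$ *passive* if $S_a$ is finite on $\mathcal B$. We call it *weakly passive* if $\sup_{T\ge0}-\int_0^T\Re(\mathbf i^*\mathbf v)\,dt$ is finite for each $(\mathbf i,\mathbf v)\in\mathcal B$. The same definitions apply to $\mathcal B_2$.

By time invariance, these are the notions of Hughes (2017, Definition 5) and Willems (2007, Section 8), respectively. For real equations the use of complex signals changes nothing, since the supplies of the real and imaginary parts add.

We shall write trajectories as $w=\operatorname{col}(u,y)$, in the scattering variables $u:=\frac12(\mathbf v+\mathbf i)$ and $y:=\frac12(\mathbf v-\mathbf i)$. Put
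$$A:=P+Q,\qquad B:=P-Q,\qquad d:=\det A,\qquad G:=A^{-1}B\ \text{ if }d\ne0.$$
Then the equation in (3.1) is $A(\partial)y=B(\partial)u$, and $\Re(\mathbf i^*\mathbf v)=|u|^2-|y|^2$.

## 4 The passive delay behavior theorem

Let $R:=[P\ \ {-Q}]$ and $\Psi:=PQ^\star+QP^\star$. A *syzygy* is a row $p$ of entire functions with $p\Psi=0$.

**Definition 3.** We call $(P,Q)$ a *positive-real pair* if:

1. $P(\lambda)Q(\lambda)^*+Q(\lambda)P(\lambda)^*\ge0$ for all $\lambda\in\overline{\mathbb C}_+$.
2. $R(\lambda)$ has rank $n$ for all $\lambda\in\overline{\mathbb C}_+$.
3. For every syzygy $p$ and every $\lambda\in\mathbb C$, $p(\lambda)R(\lambda)=0$ implies $p(\lambda)=0$.

We call it a *tempered positive-real pair* if, in addition:

4. There exist $c,N>0$ with $R(j\omega)R(j\omega)^*\ge c\langle\omega\rangle^{-N}I$ for all real $\omega$.
5. There exists a matrix $X$, tempered on $\mathbb C_-$, such that $pRX=p$ on $\mathbb C_-$ for every syzygy $p$.

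Below, "conditions 1–5" always refers to this definition.

**Remark 4.** Conditions 1–3 are those of Hughes (2017), with entire functions in place of polynomials. For polynomial $P,Q$ the definitions agree, because a polynomial basis of the syzygies is also a basis over the entire functions. Conditions 4 and 5 are quantitative forms of conditions 2 and 3. Condition 5 is redundant if $\Psi$ is nonsingular or zero, and hence whenever $n=1$ (Lemma 17).

**Theorem 5 (Passive delay behavior theorem, Part 1).** *Let $\mathcal B$ be as in (3.1). The following are equivalent:*

*(a) $\mathcal B$ is passive.*

*(b) $\mathcal B$ is weakly passive.*

*(c) $(P,Q)$ is a tempered positive-real pair.*

*If $P,Q\in\mathcal D_\tau^{n\times n}$ for some $\tau>0$, then these are also equivalent to:*

*(d) $(P,Q)$ is a positive-real pair.*

*When (a) holds, one of $\mathbf i_k,\mathbf v_k$ can be chosen as an input at each port $k$ so that the transfer function to the remaining variables exists and is bounded on some right half-plane.*

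For incommensurate delays, neither additional condition can be dropped. The use of Liouville numbers in the next two examples is borrowed from the controllability theory of delay systems (see Glüsing-Lüerßen, Vettori and Zampieri, 2001).

**Example 6.** Let $\tau>0$ be irrational and $P=Q=(2-e^{-\lambda}-e^{-\tau\lambda})/\lambda$. This function has no zeros in $\overline{\mathbb C}_+$, and $\Psi\neq0$, so conditions 1, 2, 3 and 5 hold.

Let $\delta_k$ be the distance from $k\tau$ to $\mathbb Z$. If $k$ is an integer nearest to $\omega/2\pi$, then
$$|\omega P(j\omega)|\ge2\sin^2(\omega/2)+2\sin^2(\tau\omega/2)\ge c\,\delta_k^2 .$$
On the other hand, $|\omega P(j\omega)|\le2\pi\delta_k$ at $\omega=2\pi k$. So condition 4 holds precisely when $\delta_k\ge ck^{-N}$ for some $c,N$ and all $k\ge1$. *The system is passive if and only if $\tau$ is not a Liouville number.*

**Example 7.** Let $\tau=\sum_{m\ge1}2^{-m!}$ and
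$$q_1=1-e^{-(\lambda+1)},\quad q_2=1+e^{-\tau(\lambda+1)},\quad p_1=e^{-\lambda}q_1^\star,\quad p_2=e^{-\tau\lambda}q_2^\star .$$
Define $P,Q$ through
$$A=\begin{bmatrix}\sqrt2\,q_1q_2&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}p_1q_2&p_2q_1\\0&0\end{bmatrix}.$$
On $\overline{\mathbb C}_+$ we have $|p_k|\le|q_k|$, and $|d|$ is bounded away from zero. Hence conditions 1, 2 and 4 hold (Lemma 12). The zeros of $q_1,q_2$ lie on $\Re\lambda=-1$ and none is shared, while those of $p_1,p_2$ lie on $\Re\lambda=1$. So $R(\lambda)$ has full row rank for *every* $\lambda$, and condition 3 holds.

Here $2\Psi=AA^\star-BB^\star=\operatorname{diag}(0,1)$, so $p=[1\ \ 0]$ is a syzygy. Let $\lambda_m=-1+j\pi2^{m!}$. Then $q_1(\lambda_m)=0$. Also $2^{m!}\tau$ is within $2^{1-m\cdot m!}$ of an odd integer, so $|q_2(\lambda_m)|\le\pi2^{1-m\cdot m!}$. Thus $pR(\lambda_m)$ decays faster than any power of $|\lambda_m|$, and condition 5 fails. *This system has no uncontrollable modes and a contractive transfer function $G$, yet it is not passive.*

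For Part 2, let all delays in $P$ and $Q$ lie in an interval of length $h\ge0$. By a *storage functional* we mean a continuous non-negative Hermitian form $S$ on $\mathcal B$ such that $S(w)$ depends only on the values of $w$ and its derivatives on $[-h,0]$, and
$$S(w_T)-S(w)\le\int_0^T\Re(\mathbf i^*\mathbf v)\,dt\qquad(w\in\mathcal B,\ T\ge0).$$

**Theorem 8 (Passive delay behavior theorem, Part 2).** *Let $\mathcal B$ be as in (3.1), and let $r$ be the normal rank of $\Psi$. The following are equivalent:*

*(a) $\mathcal B$ is passive.*

*(b) $\mathcal B$ has a storage functional.*

*(c) $S_a$ is a storage functional, and there is an $r\times2n$ matrix $K$ of transforms of compactly supported distributions such that*
$$\tfrac d{dt}S_a(w_t)=\Re(\mathbf i^*\mathbf v)(t)-|K(\partial)w|^2(t)\qquad(w\in\mathcal B,\ t\in\mathbb R).\tag{4.1}$$

*Moreover, $K$ can be chosen so that $W:=K\operatorname{col}(I,G)$ is a spectral factor: $W^\star W=I-G^\star G$, and $W$ is bounded, analytic and of full row rank in $\mathbb C_+$.*

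**Theorem 9.** *Let $P,Q\in\mathcal D^{n\times n}$, and suppose that $d$ is retarded or zero. Then $\mathcal B_2$ is passive if and only if $\mathcal B$ is passive.*

**Remark 10.** Non-zero polynomials are retarded. So Theorems 5 and 9 contain Hughes's characterization of passivity, in the locally square integrable formulation of Hughes and Branford (2021). Equation (4.1) takes the place of the matrix equations in his Part 2. We give no counterpart of his Riccati equation.

Theorem 9 needs some hypothesis on $d$. If $\mathcal B_2$ were passive for the first system of Example 1, every locally square integrable solution of $F(\partial)y=0$ would be square integrable on $[0,\infty)$. The closed graph theorem would give $\int_0^\infty|y|^2\le C\int_{-L}^L|y|^2$ for some $C,L$. The modes approaching the imaginary axis violate this.

**Remark 11.** The theorems apply to the external behavior of any system
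$$\dot x(t)=\sum_{k=0}^{N}\big(A_kx(t-k\tau)+B_k\mathbf i(t-k\tau)\big),\qquad \mathbf v(t)=\sum_{k=0}^{N}\big(C_kx(t-k\tau)+D_k\mathbf i(t-k\tau)\big),$$
whether or not it is controllable or observable. The elimination argument is the standard one. Write the equations as $R_1(\partial)w=M(\partial)x$, where $M$ is $(m+n)\times m$ of normal rank $m$. By B2 there is an invertible matrix $\operatorname{col}(U_1,U_2)$ over $\mathcal D_\tau$ with $U_2M=0$ and $U_1M$ nonsingular. Every smooth function is the sum of a left-bounded and a right-bounded one, so $(U_1M)(\partial)$ is surjective on smooth functions by A3. The smooth external behavior is therefore given by the $n$ equations $(U_2R_1)(\partial)w=0$.

## 5 Passive behaviors and tempered positive-real pairs

We first express $S_a$ as a norm of the free response. The main step, Lemma 15, relates the finiteness of this norm to condition 5.

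**Lemma 12.** *Conditions 1 and 2 hold if and only if $A(\lambda)$ is nonsingular and $\|G(\lambda)\|\le1$ throughout $\overline{\mathbb C}_+$. In that case, condition 4 is equivalent to a bound*
$$|d(j\omega)|\ge c\langle\omega\rangle^{-N}\qquad(\omega\in\mathbb R).\tag{5.1}$$

**Proof.** We have $AA^*-BB^*=2(PQ^*+QP^*)$ and $AA^*+BB^*=2RR^*$. So condition 1 says that $BB^*\le AA^*$, and it implies $RR^*\le AA^*\le2RR^*$. Both claims follow, as $A(j\omega)$ grows at most polynomially. ∎

Assume conditions 1 and 2 until the end of Lemma 15. Multiplication by $G$ defines a causal, time-invariant contraction $\mathsf G$ on $L^2$ (note C1). By causality it extends to left-bounded locally square integrable functions. It preserves the smoothness of such functions, and $A(\partial)\mathsf Gu=B(\partial)u$.

Let $\varepsilon_\pm$ be the fundamental solutions of $d$ from A3, and put $E_\pm:=(\operatorname{adj}A)(\partial)\varepsilon_\pm$. Then $A(\partial)E_\pm=\delta I$, and convolution with $E_+$ inverts $A(\partial)$ on left-bounded distributions. In particular, the left-bounded trajectories are exactly the pairs $(u,\mathsf Gu)$.

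Put $\Theta:=I-G^\star G$, so that $0\le\Theta\le I$ on the imaginary axis. For $u\in L^2_+$, let
$$\Delta(u):=(\|u\|^2-\|\mathsf Gu\|^2)^{1/2}=\|\Theta^{1/2}\hat u\|.$$
Since $dd^\star\Theta\in\mathcal D^{n\times n}$, we can fix an integer $k_0\ge1$ such that
$$\varphi:=(\lambda+1)^{-k_0}e^{-k_0\lambda}dd^\star\ \text{ and }\ \varphi\Theta\ \text{ are bounded and analytic on }\mathbb C_+.\tag{5.2}$$

The *free response* of a trajectory is $f_w:=1_+y-\mathsf G(1_+u)$. For locally square integrable $f$ on $[0,\infty)$, define
$$\|f\|_G^2:=\sup_{T\ge0,\ u\in L^2_+}\int_0^T\big(|f+\mathsf Gu|^2-|u|^2\big)dt .$$
This is the norm of de Branges and Rovnyak (1966), and parts (ii) and (iii) of the next lemma are standard (see Sarason, 1994).

**Lemma 13.**

*(i) $S_a(w)=\|f_w\|_G^2$, both for $\mathcal B$ and for $\mathcal B_2$.*

*(ii) $\|f\|_G<\infty$ if and only if $f\in L^2_+$ and, for some $\kappa\ge0$, $|\langle f,\mathsf Gu\rangle|\le\kappa\Delta(u)$ for all $u\in L^2_+$. With the least such $\kappa$, $\|f\|_G^2=\|f\|^2+\kappa^2$. In particular, $\|\cdot\|_G$ satisfies the triangle inequality.*

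*(iii) $\|1_+\mathsf Gu_-\|_G\le\|u_-\|$ for all $u_-\in L^2_-$.*

**Proof.** (i) The trajectories with the same past as $w$ are $w+(u',\mathsf Gu')$, where $u'$ vanishes for $t<0$. For $t\ge0$ such a trajectory equals $(\tilde u,f_w+\mathsf G\tilde u)$, with $\tilde u=1_+u+u'$. These $\tilde u$ are dense in $L^2[0,T]$ for each $T$.

(ii) Taking $u=0$ gives $\|f\|\le\|f\|_G$. For $f\in L^2_+$,
$$\|f\|_G^2=\sup_u\big(\|f+\mathsf Gu\|^2-\|u\|^2\big)=\|f\|^2+\sup_u\big(2\Re\langle f,\mathsf Gu\rangle-\Delta(u)^2\big).$$
In the first equality, one direction follows by letting $T\to\infty$ and the other by truncating $u$ at $T$. Now maximize over scalar multiples of each $u$.

(iii) By causality and contractivity, $\int_0^T|\mathsf G(u_-+u)|^2\le\|u_-\|^2+\int_0^T|u|^2$. ∎

**Lemma 14.** *Let conditions 1, 2 and 4 hold. For every $k$ there is an $l$ with the following property. If $g$ is of class $C^l$ and supported in a compact interval $I$, then $\zeta:=\varepsilon_+*g$ has Fourier transform $(\hat g/d)(j\omega)$, and*
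$$\sup_t\,\langle t\rangle^k|\zeta^{(m)}(t)|\le C_I\|g\|_{l,I}\qquad(0\le m\le k).$$

**Proof.** The derivative of $d$ grows at most polynomially on $0\le\Re\lambda\le1$. So a bound of the form (5.1) persists on a region $0\le\Re\lambda\le c\langle\lambda\rangle^{-N}$. On the rest of $\mathbb C_+$, $1/\Re\lambda$ is polynomially bounded, and $1/d$ is tempered by A1. Hence $|1/d|\le C\langle\lambda\rangle^Ne^{N\Re\lambda}$ on $\overline{\mathbb C}_+$.

For large $l$ and $s$, it follows that $e^{-s\lambda}\hat g/d\in H^2_+$. So the inverse Fourier transform of $\hat g/d$ is a left-bounded solution of $d(\partial)\zeta=g$, and equals $\varepsilon_+*g$.

On the imaginary axis, each derivative of $1/d$ grows at most polynomially, and each derivative of $\hat g$ is bounded by $C_I\|g\|_{l,I}\langle\omega\rangle^{-l}$. Fourier inversion gives the estimate. ∎

The next lemma concerns the inequality
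$$\|1_+(E_+*g)\|_G\le C_I\|g\|_{l,I}\quad\text{for all smooth }g\text{ supported in }I.\tag{5.3}$$
We always take $l$ so large that, by Lemma 14, $\|E_+*g\|\le C_I\|g\|_{l,I}$ for $C^l$ functions supported in $I$. Being a supremum of continuous functions, $\|\cdot\|_G^2$ is lower semicontinuous on $L^2_+$. So, by mollification, (5.3) extends to $C^l$ functions supported in the interior of $I$.

**Lemma 15.** *Let conditions 1, 2 and 4 hold.*

*(i) If condition 5 holds, then there exist $l$ and $L>0$ such that (5.3) holds for every compact interval $I\subset(-\infty,-L)$.*

*(ii) If (5.3) holds for some $l$ and some compact interval $I$ of positive length, then condition 5 holds.*

**Proof.** Take a generalized inverse of $\Psi$ over the field of fractions of $\mathcal D$, and clear denominators. This gives $Y\in\mathcal D^{n\times n}$ and $0\ne a\in\mathcal D$ with $\Psi Y\Psi=a\Psi$. The rows of $\Pi:=aI-\Psi Y$ are syzygies, and every syzygy satisfies $ap=p\Pi$. So the equation in condition 5 is equivalent to
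$$\Pi(I-RX)=0.\tag{5.4}$$

(i) Write $RX=AX_1+BX_2$, with $X_1,X_2$ tempered on $\mathbb C_-$, and put $Z:=I-RX$. By (5.4), $aZ=\Psi YZ$. Since $\Psi^\star=\Psi$, on $\mathbb C_+$ we obtain
$$I=X_1^\star A^\star+X_2^\star B^\star+Z^\star,\qquad a^\star Z^\star=Z^\star Y^\star\Psi.\tag{5.5}$$

Let $u\in L^2_+$ and $y=\mathsf Gu$. All constants below are independent of $u$. The function $\eta:=(A^\star)^{-1}\hat y$ is meromorphic on $\mathbb C_+$. As $2\Psi=AA^\star-BB^\star$ and $A\hat y=B\hat u$, it satisfies
$$A^\star\eta=\hat y,\qquad B^\star\eta=\hat u-\Theta\hat u,\qquad2\Psi\eta=B\Theta\hat u .$$
Define
$$\alpha:=X_1^\star\hat y+X_2^\star\hat u,\qquad\gamma:=(\operatorname{adj}A)^\star\hat y-d^\star\alpha=d^\star(\eta-\alpha).$$
Both are analytic on $\mathbb C_+$. By C1, $|\alpha|\le C\|u\|\theta^L$ for some integer $L>0$. Applying (5.5) to $\eta$ gives
$$a^\star d\,\gamma=\big(\tfrac12Z^\star Y^\star B-a^\star X_2^\star\big)\,dd^\star\Theta\hat u.\tag{5.6}$$

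By (5.2), $\varphi\Theta\hat u\in H^2_+$. Its norm is at most $C\Delta(u)$, because $\Theta^2\le\Theta$ on the imaginary axis. By C1, the right side of (5.6) is therefore bounded by $C\Delta(u)\theta^N$. Since $\gamma$ is analytic, A1 lets us divide by $a^\star d$, so
$$|\gamma|\le C\Delta(u)\theta^{N_1}$$
for some integer $N_1$.

Let $\check\alpha$ and $\check\gamma$ be the left-bounded tempered distributions with transforms $\alpha$ and $\gamma$, given by A2. By uniqueness of Laplace transforms, $(\operatorname{adj}A)^\star(\partial)y=d^\star(\partial)\check\alpha+\check\gamma$.

Now let $g$ be smooth and supported in $I\subset(-\infty,-L)$. Then $\zeta:=\varepsilon_+*g$ is a Schwartz function by Lemma 14. Also $d(\partial)\zeta=g$ and $E_+*g=(\operatorname{adj}A)(\partial)\zeta$. Hence
$$\langle1_+(E_+*g),\mathsf Gu\rangle=\langle\zeta,(\operatorname{adj}A)^\star(\partial)y\rangle=\langle g,\check\alpha\rangle+\langle\zeta,\check\gamma\rangle .$$
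The first term vanishes, since $\check\alpha$ is supported in $[-L,\infty)$. By A2 and Lemma 14, the modulus of the second is at most
$$C\Delta(u)\sum_{m\le N_1+2}\int\langle t\rangle^{N_1}|\zeta^{(m)}(t)|\,dt\le C_I\|g\|_{l,I}\,\Delta(u),$$
with $l$ independent of $I$. Lemma 13(ii) now gives (5.3).

(ii) Let $\beta$ be the spline with $\hat\beta=e^{-t_0\lambda}\big((1-e^{-\epsilon\lambda})/\lambda\big)^{l+2}$. Choose $t_0$ and $\epsilon>0$ so that its support lies in the interior of $I$. Then $\beta$ is of class $C^l$, and $\hat\beta\in\mathcal D$ has no zeros in $\mathbb C_-$.

Fix $x\in\mathbb C^n$ and put $z:=E_+*(\beta x)$. Then $z\in L^2$, $\hat z=\hat\beta A^{-1}x$ on the imaginary axis, and $\|1_+z\|_G<\infty$. By Lemma 13(ii),
$$|\langle G^*\hat z,\hat u\rangle|\le\kappa\|\Theta^{1/2}\hat u\|\qquad(\hat u\in H^2_+).$$
The Riesz representation theorem gives $\psi\in L^2(j\mathbb R)$ such that $\xi:=G^*\hat z-\Theta^{1/2}\psi$ is orthogonal to $H^2_+$. Thus $\xi\in H^2_-$.

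On the imaginary axis, $2\Psi=A(I-GG^*)A^*$, so $\Pi A(I-GG^*)=0$. Therefore
$$\Pi BG^*=\Pi A,\qquad\Pi B\Theta=\Pi A(I-GG^*)G=0 .$$
The second identity implies $\Pi B\Theta^{1/2}=0$. Hence $\Pi(B\xi-\hat\beta x)=0$ almost everywhere on the axis. After multiplication by $(\lambda-1)^{-k}e^{k\lambda}$, with $k$ large, this function belongs to $H^2_-$. So it vanishes on $\mathbb C_-$.

Let $\xi_1,\dots,\xi_n$ correspond to the unit vectors $x$, and put $X_2:=[\xi_1\ \cdots\ \xi_n]/\hat\beta$. This is tempered on $\mathbb C_-$ by C1 and A1, and $\Pi(I-BX_2)=0$. So $X=\operatorname{col}(X_2,X_2)$ satisfies (5.4). ∎

**Lemma 16.** *If $\mathcal B$ is weakly passive, then $(P,Q)$ is a tempered positive-real pair, and there exist $l,L,C$ such that*
$$S_a(w)\le C\|w\|_{l,[-2L,0]}^2\qquad(w\in\mathcal B).\tag{5.7}$$

**Proof.** *Conditions 1 and 2.* If $\lambda\in\overline{\mathbb C}_+$ and $A(\lambda)y_0=B(\lambda)u_0$, then $(u_0,y_0)e^{\lambda t}\in\mathcal B$. Weak passivity forces $|y_0|\le|u_0|$. So $A(\lambda)$ is nonsingular and $\|G(\lambda)\|\le1$, and Lemma 12 applies.

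*Inequality (5.7).* For $k=1,2,\dots$, consider the set of $w\in\mathcal B$ with $\int_0^T(|y|^2-|u|^2)\le k$ for all $T\ge0$. These sets are closed and cover $\mathcal B$. By Baire's theorem, one of them contains a set $w^0+\mathcal U$, where
$$\mathcal U=\{w\in\mathcal B\mid\|w\|_{l,[-L,L]}\le\epsilon\}.$$
Any trajectory that agrees for $t<L$ with a member of $w^0+\mathcal U$ is itself a member. Also $\int_0^L|u|^2$ is bounded on $w^0+\mathcal U$. Hence $S_a(w_L)$ is bounded on $w^0+\mathcal U$. By Lemma 13 and the triangle inequality, it is bounded on $\mathcal U$. Homogeneity and a time shift give (5.7).

*Condition 4.* Suppose that $d(\mu)=0$ and $-1\le\Re\mu<0$. Take a unit vector $y_0\in\ker A(\mu)$, and apply (5.7) to $(0,y_0e^{\mu t})$. This gives $1/(2|\Re\mu|)\le C\langle\mu\rangle^{2l}$. So, for small $c$, $d$ has no zeros in the closed disc with centre $j\omega$ and radius $c\langle\omega\rangle^{-2l}$. Applying A1 to $\phi=1/d$ on this disc gives (5.1).

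*Conditions 5 and 3.* Choose a unit interval $I$ so far to the left that $E_-*g$ vanishes on $[-2L,\infty)$ for every smooth $g$ supported in $I$. Then $w:=(0,(E_+-E_-)*g)$ belongs to $\mathcal B$, and $f_w=1_+(E_+*g)$. By (5.7) and Lemma 14, (5.3) holds with a larger $l$. Lemma 15(ii) gives condition 5. Finally, condition 3 follows on $\overline{\mathbb C}_+$ from condition 2, and on $\mathbb C_-$ from condition 5. ∎

**Lemma 17.** *Let $(P,Q)$ be a positive-real pair.*

*(i) If $P,Q\in\mathcal D_\tau^{n\times n}$, then conditions 4 and 5 hold.*

*(ii) If $\Psi$ is nonsingular or zero, then condition 5 holds.*

**Proof.** (ii) If $\Psi$ is nonsingular, take $X=0$. If $\Psi=0$, then $A=BG^\star$, and $G^\star$ is analytic on $\mathbb C_-$. By condition 3, $[A\ \ B]$ has full row rank everywhere. So $B$ is nonsingular throughout $\mathbb C_-$, and $B^{-1}$ is tempered there by A1. Take $X=\operatorname{col}(B^{-1},B^{-1})$.

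(i) Condition 4 follows from Lemma 12 and B1. For condition 5 we may assume that $\Psi$ is singular. By B2, the left kernel of $\Psi$ over $\mathcal D_\tau$ has a basis matrix $V$ such that $V(\lambda)$ has full row rank for all $\lambda$. By condition 3, $VR$ also has full row rank for all $\lambda$.

The maximal minors of $VR$ thus have no common zero. By B2 they generate a principal ideal, whose generator $g$ has no zeros. Cramer's rule gives a matrix $J$ over $\mathcal D_\tau$ with $VRJ=gI$. Then $X:=JV/g$ is tempered by A1, and $VRX=V$. Every syzygy is a combination of the rows of $V$ with meromorphic coefficients, so condition 5 holds. ∎

## 6 Proof of the passive delay behavior theorem

**Proof of Theorem 5.** The implication (a) ⇒ (b) is immediate, and (b) ⇒ (c) is Lemma 16. For commensurate delays, (c) ⇔ (d) follows from Lemma 17(i).

(c) ⇒ (a). Take $l$ and $L$ from Lemma 15(i), and let all delays in $P,Q$ lie in $[-H,H]$. Choose a smooth $\chi$ that equals $0$ for $t\le-L-H-2$ and $1$ for $t\ge-L-H-1$. For $w\in\mathcal B$, the function
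$$g:=A(\partial)(\chi y)-B(\partial)(\chi u)$$
is smooth, with compact support in $(-\infty,-L)$. The function $z:=\chi y-\mathsf G(\chi u)$ is left-bounded and satisfies $A(\partial)z=g$. Hence $z=E_+*g$, and
$$f_w=1_+z+1_+\mathsf G(1_-\chi u).\tag{6.1}$$
The norm $\|\cdot\|_G$ of the first term is finite by Lemma 15(i), and that of the second by Lemma 13(iii). So $S_a(w)<\infty$.

It remains to choose the inputs. On the positive real axis, (1.1) gives $a=r_0e^{-h_0\lambda}(1+O(e^{-\epsilon\lambda}))$ for small $\epsilon>0$. The entries of $G$ are bounded quotients of elements of $\mathcal D$. So, for small $\epsilon$, $G=G_0+O(e^{-\epsilon\lambda})$ on that axis, where $G_0$ is analytic at infinity.

For large $\sigma$, the function $e^{\epsilon\lambda}(G-G_0)$ is of exponential type on $\Re\lambda\ge\sigma$. It is bounded on the boundary line and on the real axis. By the Phragmén–Lindelöf principle in each quadrant, it is bounded. Thus $G\to G_0(\infty)$ uniformly as $\Re\lambda\to\infty$.

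The average of $\det(I-\Sigma G_0(\infty))$ over all $\Sigma=\operatorname{diag}(\pm1)$ is $1$. So $\Sigma-G_0(\infty)$ is nonsingular for some $\Sigma$. Now $u-\Sigma y$ contains one variable from each port, and $u+\Sigma y$ contains the others. The transfer function between them is $(\Sigma-G)^{-1}(\Sigma+G)$, which is bounded on a right half-plane. ∎

**Proof of Theorem 8.** Clearly (c) ⇒ (b). Any storage functional satisfies $S_a\le S$, so (b) ⇒ (a). Assume (a), so that the results of Section 5 apply.

*The spectral factor.* We use a standard construction (see Rosenblum and Rovnyak, 1985). Let $\mathcal M$ be the closure of $\Theta^{1/2}H^2_+$ in $L^2(j\mathbb R)$. It is invariant under multiplication by $e^{-t\lambda}$ for $t\ge0$. By (5.2), multiplication by $\varphi\Theta^{1/2}$ maps $\mathcal M$ into $H^2_+$. This map is injective, since elements of $\mathcal M$ take values in the range of $\Theta$. Hence $\bigcap_{t\ge0}e^{-t\lambda}\mathcal M=0$.

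By C2, $\mathcal M=UH^2_+(\mathbb C^{r'})$, with $U$ isometric almost everywhere. Put $W:=U^*\Theta^{1/2}$. Then $UW=\Theta^{1/2}$, so $W^*W=\Theta$. Also, $WH^2_+$ is a dense subspace of $H^2_+(\mathbb C^{r'})$. So $W$ is bounded and analytic in $\mathbb C_+$, with full row rank there and almost everywhere on the axis. As $\Theta$, $I-GG^*$ and $\Psi$ have equal rank on the axis, $r'=r$. Let $\mathsf W$ be the corresponding causal operator.

*The storage functional.* We have $\Delta(u)=\|\mathsf Wu\|$, and $\mathsf W$ has dense range in $L^2_+$. So, by Lemma 13, each $w\in\mathcal B$ determines a unique $f_w^+\in L^2_+$ with
$$\langle f_w,\mathsf Gu'\rangle=\langle f^+_w,\mathsf Wu'\rangle\qquad(u'\in L^2_+),$$
and $S_a(w)=\|f_w\|^2+\|f_w^+\|^2$. Thus $S_a$ is a non-negative Hermitian form. It is continuous by (5.7).

After a shift of the equation, all delays lie in $[0,h]$. If $w$ and all its derivatives vanish on $[-h,0]$, then $1_+w\in\mathcal B$, so $f_w=0$. By linearity of $w\mapsto f_w$, $S_a$ has the required memory.

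*The energy balance.* Define $s_w:=\mathsf W(1_+u)-f_w^+$. By (5.7), $w\mapsto s_w$ is a continuous linear map from $\mathcal B$ to $L^2_{\rm loc}[0,\infty)$. Suppose first that $u$ vanishes for large $t$. Expanding the inner products gives
$$\langle s_w,\mathsf Wu'\rangle=\langle u,u'\rangle-\langle y,\mathsf Gu'\rangle\quad(u'\in L^2_+),\qquad S_a(w)=\int_0^\infty\big(|s_w|^2+|y|^2-|u|^2\big)dt .$$
Apply the first identity to $u'(\cdot-T)$ and use the density of the range of $\mathsf W$. For $T\ge0$, this and the second identity yield
$$s_{w_T}=s_w(\cdot+T)\ \text{ on }[0,\infty),\qquad S_a(w_T)-S_a(w)=\int_0^T\big(|u|^2-|y|^2-|s_w|^2\big)dt.\tag{6.2}$$
The trajectories just considered are dense in $\mathcal B$, because we can subtract $(u',\mathsf Gu')$ with $u'$ a distant smooth tail of $u$. So (6.2) holds on $\mathcal B$, and $S_a$ is a storage functional.

*The matrix $K$.* Since $(w_T-w)/T\to\partial w$ in $\mathcal B$ as $T\downarrow0$, (6.2) shows that $s_{\partial w}$ is the distributional derivative of $s_w$ on $(0,\infty)$. So $s_w$ is smooth on $[0,\infty)$, and
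$$|s_w(0)|^2\le2\int_0^1\big(|s_w|^2+|s_{\partial w}|^2\big)dt.$$
By the Hahn–Banach theorem, the continuous map $w\mapsto s_w(0)$ extends to $C^\infty$. It therefore has the form $(K(\partial)w)(0)$, with $K$ as in the statement. By (6.2), $s_w=K(\partial)w$ for $t\ge0$, and (4.1) follows by time invariance.

Finally, let $u$ be smooth with compact support in $(0,\infty)$, and let $w=(u,\mathsf Gu)$. Then $f_w=0$ and $s_w=\mathsf Wu$. Applying this to all delays of $w$ gives $K(\partial)w=\mathsf Wu$ on $\mathbb R$. Hence $K\operatorname{col}(I,G)=W$. In particular $W$ is meromorphic, and $W^\star W=\Theta$ by analytic continuation. ∎

**Proof of Theorem 9.** If $\mathcal B_2$ is passive, then so is $\mathcal B\subset\mathcal B_2$. Conversely, let $\mathcal B$ be passive. Then $d\ne0$, so $d$ is retarded. Let $m$ bound the orders of the distributions defining $A(\partial)$ and $B(\partial)$, and let $w\in\mathcal B_2$.

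Define $g$ and $z$ as in the proof of Theorem 5, but with $\chi(\cdot+s)$ in place of $\chi$, where $s>0$. Then $z=E_+*g$, and (6.1) holds with this cutoff. Now $g$ is a distribution of order at most $m$, with compact support in $(-\infty,-L-1-s]$. By A3, $E_+$ is of class $C^{l+2m}$ on some right half-line. So, for large $s$, $z$ is of class $C^{l+m}$ on $(-L-H-3,\infty)$.

It follows that $g_0:=A(\partial)(\chi z)$ is of class $C^l$, with compact support in $(-\infty,-L)$. Also $\chi z=E_+*g_0$, so $1_+z=1_+(E_+*g_0)$. By Lemma 15(i) and the observation following (5.3), $\|1_+z\|_G<\infty$. Lemma 13 and (6.1) give $S_a(w)<\infty$. ∎

## 7 Conclusions

For square systems with commensurate delays and smooth trajectories, passivity is equivalent to the positive-real pair conditions. For arbitrary delays, the exact criterion also requires conditions 4 and 5. In both cases the available storage of a passive system is a quadratic functional of finite memory, with an energy balance given by a spectral factor. We have not characterized passivity for locally square integrable trajectories when $\det(P+Q)$ is not retarded. Remark 10 shows that the answer there is different.

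## Appendix A. Delay operators

**A1.** Let $0\ne a\in\mathcal D$ and $\nu(\lambda):=\langle\lambda\rangle e^{|\Re\lambda|}$. There exist $C,N$ such that, whenever $0<\rho\le1$ and $\phi$ is analytic near the closed disc $|\mu-\lambda|\le\rho$,
$$|\phi(\lambda)|\le C\big(\nu(\lambda)/\rho\big)^N\max_{|\mu-\lambda|\le\rho}|a(\mu)\phi(\mu)|.$$
Taking $\rho=\min(1,|\Re\lambda|/2)$ gives the following consequence. If $\phi$ is analytic on $\mathbb C_+$ or $\mathbb C_-$ and $|a\phi|\le M\theta^{k}$ there, then $|\phi|\le C'M\theta^{N'}$, where $C',N'$ depend only on $a$ and $k$.

Such estimates are classical for exponential polynomials (see Berenstein and Gay, 1995). We give a proof for $\mathcal D$. The operator $\frac d{d\lambda}+h_m-r_m'/r_m$ removes the last term of (1.1). It multiplies each other term by an element of $\mathbb K$ that tends to $h_m-h_k\ne0$ at infinity. Repeating this gives $\sum_{i\le m}s_ia^{(i)}=e^{-h_0\lambda}$ for large $|\lambda|$, with $s_i\in\mathbb K$.

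Choose $q\ge m$ exceeding the multiplicities of the zeros of $a$ in the remaining disc. For every $\lambda$, the Taylor polynomial $T(z)$ of $a(\lambda+z)$ of order $q$ then has a coefficient of modulus at least $\epsilon:=c\nu(\lambda)^{-N}$. Also $|a(\lambda+z)-T(z)|\le U|z|^{q+1}$ for $|z|\le1$, where $U:=C\nu(\lambda)^N$.

Write $T=t\prod_i(z-z_i)$. Each coefficient of $T$ is at most $|t|\prod_i(1+|z_i|)$ in modulus. Given $0<\delta\le1$, there is a $\delta'\in(0,\delta)$ at distance at least $\delta/(2q+2)$ from every $|z_i|$. On the circle $|z|=\delta'$,
$$1+|z_i|\le2+|z-z_i|\le(4q+5)|z-z_i|/\delta .$$
So $|T|\ge c_q\epsilon\delta^q$ there, with $c_q=(4q+5)^{-q}$. Taking $\delta=\min(\rho,c_q\epsilon/2U)$ gives $|a(\lambda+z)|\ge c_q\epsilon\delta^q/2$ on this circle. The maximum principle completes the proof.

**A2.** Let $\phi$ be analytic on $\mathbb C_+$ with $|\phi|\le M\theta^N$, where $N$ is a positive integer. Then $\phi$ is the transform of $(\partial+1)^{N+2}\psi$, where $\psi$ is continuous, vanishes for $t<-N$, and satisfies $|\psi(t)|\le C_NM\langle t\rangle^N$.

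Indeed, define $\psi$ by the inversion integral of $\phi/(\lambda+1)^{N+2}$ along $\Re\lambda=\sigma$. This is independent of $\sigma>0$, and $|\psi(t)|\le C_NM(1+1/\sigma)^Ne^{\sigma(t+N)}$. Let $\sigma\to\infty$ for the support, and take $\sigma=1/\langle t\rangle$ for the bound.

**A3.** Let $0\ne a\in\mathcal D$. There exist a left-bounded distribution $\varepsilon_+$ and a right-bounded distribution $\varepsilon_-$ with $a(\partial)\varepsilon_\pm=\delta$. If $a$ is retarded then, for each $k$, $\varepsilon_+$ is of class $C^k$ on some right half-line.

This is the method of steps. For large $\Re\lambda$, an element $\sum c_k\lambda^k$ of $\mathbb K$ is the transform of
$$\sum_{k\ge0}c_k\delta^{(k)}+1_+\sum_{k\ge0}c_{-k-1}t^k/k!.$$
So all sums of the form (1.1), entire or not, are transforms of left-bounded distributions, and products correspond to convolutions.

Write $a=r_0e^{-h_0\lambda}(1-b)$. The delays in $b$ are positive, so $\sum_{l\ge0}r_0^{-1}e^{h_0\lambda}b^l$ corresponds to a locally finite sum of distributions. This sum is $\varepsilon_+$, and time reversal gives $\varepsilon_-$. Each term is smooth outside a finite set. If $a$ is retarded, the coefficients of $b^l$ are $O(|\lambda|^{-l})$, so all but finitely many terms are of class $C^k$.

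## Appendix B. Commensurate delays

**B1.** If $d\in\mathcal D_\tau$ has no zeros on the imaginary axis, then (5.1) holds.

It suffices to consider $\omega\to+\infty$, as the other direction is alike. By Puiseux's theorem, for large $\omega$,
$$|d(j\omega)|=|r(j\omega)|\prod_k|e^{-j\tau\omega}-z_k(\omega)|,$$
where $0\ne r\in\mathbb K$ and each $z_k$ is a convergent Puiseux series in $1/\omega$. Then $|z_k|^2-1$ is also such a series.

If $|z_k|^2-1$ vanished identically, then $z_k=e^{j\vartheta(\omega)}$ with $\vartheta$ continuous and bounded. By the intermediate value theorem, $\tau\omega+\vartheta(\omega)\in2\pi\mathbb Z$ for some large $\omega$, giving a zero of $d$. So $\big||z_k|-1\big|\ge c\,\omega^{-N}$ for each $k$ and all large $\omega$, and (5.1) follows.

**B2.** $\mathcal D_\tau$ is a Bézout domain: its finitely generated ideals are principal. For rational coefficients this is due to Glüsing-Lüerßen (1997). Woittennek and Mounier (2010) treat related rings for networks of partial differential equations. We give a proof for coefficients in $\mathbb K$.

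The ring of germs $\mathcal R:=\mathbb K[e^{\tau\lambda},e^{-\tau\lambda}]$ is a principal ideal domain, and the ring of entire functions is a Bézout domain (Helmer, 1940). Given non-zero $a,b\in\mathcal D_\tau$, let $g=xa+yb$ and $g_0=x_0a+y_0b$ be greatest common divisors in these two rings, respectively.

Both $g/g_0$ and $g_0/g$ are analytic for large $|\lambda|$. So $g/g_0=\lambda^ke^{t_++t_-}$, with $t_+$ entire and $t_-$ analytic at infinity. Multiply $g,x,y$ by $\lambda^{-k}e^{-t_-}\in\mathbb K$, and multiply $g_0,x_0,y_0$ by $e^{t_+}$. Then $g=g_0$, so $g$, $a_1:=a/g$ and $b_1:=b/g$ belong to $\mathcal D_\tau$.

With $s:=xy_0-x_0y$, we have $x-x_0=sb_1$ and $y-y_0=-sa_1$. Split the Laurent series of $s$ as $s_++s_-$, with $s_+$ entire and $s_-\in\mathbb K$. Then
$$x_1:=x-s_-b_1=x_0+s_+b_1,\qquad y_1:=y+s_-a_1=y_0-s_+a_1$$
belong to $\mathcal D_\tau$, and $x_1a+y_1b=g$, as required.

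Over a Bézout domain, finitely generated submodules of free modules are free. So the left kernel of a matrix over $\mathcal D_\tau$ is a free direct summand with a free complement. Any basis of it therefore extends to the rows of an invertible matrix over $\mathcal D_\tau$.

## Appendix C. Hardy spaces

**C1.** We use the following standard facts (Rosenblum and Rovnyak, 1985). The space $L^2(j\mathbb R)$ is the orthogonal sum of $H^2_+$ and $H^2_-$. A function $\phi\in H^2_\pm$ is determined by its boundary values, and $|\phi(\lambda)|\le\|\phi\|\,|2\Re\lambda|^{-1/2}$ on $\mathbb C_\pm$. A bounded function on the axis multiplies $H^2_+$ into itself if and only if it extends to a bounded analytic function on $\mathbb C_+$.

**C2** (Lax, 1959; Halmos, 1961). Let $\mathcal M$ be a closed subspace of $L^2(j\mathbb R,\mathbb C^n)$ with $e^{-t\lambda}\mathcal M\subset\mathcal M$ for all $t\ge0$ and $\bigcap_{t\ge0}e^{-t\lambda}\mathcal M=0$. Then $\mathcal M=UH^2_+(\mathbb C^r)$ for some $0\le r\le n$ and some measurable $n\times r$ matrix function $U$ with $U^*U=I$ almost everywhere.
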